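\documentclass[10pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Was}{\mathsf{W}_1}
\newcommand{\eps}{\varepsilon}

\title{Global and Uniform Linear Convergence under Moment Reparameterization of Singular Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Gradient descent slows down when components of a mixture merge. Esser and Nielsen proposed to remove this effect by reparameterization, and stated a local linear rate for two Gaussians in relative coordinates. We show that this rate fails at the singularity, and prove a stronger statement in different coordinates. Parameterize a univariate Gaussian location mixture with $K$ components and bounded means by the first $2K-1$ moments of its mixing measure. Then projected gradient descent on the population likelihood, with a constant step size, converges linearly from every initialization. The rate is uniform over all true models, including those with coinciding means or vanishing weights. On $n$ samples the same iteration attains the minimax rate in $O(\log n)$ steps. The result extends to Poisson and binomial mixtures and to a class of two-layer networks.
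\end{abstract}

\section{Introduction and Problem Setup}

The speed of gradient descent (GD) depends on the coordinates in which it is run. Esser and Nielsen \cite{EN} ask whether a change of coordinates can make GD converge linearly at a rate that does not deteriorate near the singularities of a model. We answer this question for univariate mixtures with any number of components.

\textbf{Singular Models.} Fix $K\ge1$ and an interval $I=[a,b]$ with $a<b$, and put $N=2K-1$. Let $\cG$ be the set of probability measures
\[
\nu=\sum_{k=1}^K\pi_k\delta_{\mu_k},\qquad \pi_k\ge0,\quad \mu_k\in I .
\]
A family of densities $q(x,\theta)$ defines the mixtures $p_\nu(x)=\int q(x,\theta)\,d\nu(\theta)$. The parameters are not identifiable when two means coincide or a weight vanishes. Following \cite{EN}, we write $\vartheta$ for the standard parameterization, and $\Lambda$ for the relative one, which replaces the means by $\mu_1$ and the gaps $\Delta_k=\mu_{k+1}-\mu_k$. We measure parameter error by the Wasserstein distance $\Was$, which remains meaningful at singular points.

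\textbf{Learning Dynamics.} Given a true model $\nu^\star\in\cG$, we minimize $\cL(\nu)=\mathrm{KL}(p_{\nu^\star}\|p_\nu)$. Its derivatives are described by Lindsay's gradient function \cite{Lindsay}:
\begin{equation}\label{eq:G}
G_\nu(\theta)=\E_{X\sim p_{\nu^\star}}\frac{q(X,\theta)}{p_\nu(X)}-1,
\qquad
d\cL=-\sum_k\big(G_\nu(\mu_k)\,d\pi_k+\pi_kG_\nu'(\mu_k)\,d\mu_k\big).
\end{equation}

\textbf{Moment Reparameterization.} Let $m_j(\nu)=\int\theta^jd\nu$ and
\[
m(\nu)=(m_1(\nu),\dots,m_N(\nu)),\qquad d(\nu,\nu')=\|m(\nu)-m(\nu')\|_2 .
\]
By Gauss quadrature, $m$ is a homeomorphism from $\cG$ onto the convex body $M$ of moment vectors of all probability measures on $I$. The Euclidean projection $\Pi_M$ is a semidefinite program with two $K\times K$ Hankel constraints. See \cite[Section~2.1]{WY} for both facts. The interior of $M$ corresponds to $K$ distinct means in $(a,b)$ with positive weights, so all singular models lie on its boundary.

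For a polynomial $P$ of degree at most $N$, let $[P]\in\R^N$ list the coefficients of $\theta,\dots,\theta^N$. Put $\omega(\theta)=\prod_k(\theta-\mu_k)$, and let $H$ be the polynomial of degree at most $N$ that interpolates $G_\nu$ at the zeros of $\omega^2$, with multiplicity. Replacing $G_\nu$ by $H$ in \eqref{eq:G} gives $d\cL=-\langle[H],dm\rangle$. Thus $\nabla_m\cL=-[H]$ in the interior of $M$, and projected GD is
\begin{equation}\label{eq:GD}
m(\nu^{(t+1)})=\Pi_M\big(m(\nu^{(t)})+\eta\,[H^{(t)}]\big).
\end{equation}
If $\nu^{(t)}$ has fewer than $K$ atoms, the unused nodes $\mu_k$ may be placed anywhere in $I$. Each choice gives a limit of gradients at interior points, and our results hold for all choices.

\textbf{Contributions.} Section~\ref{sec:GMM} treats Gaussian mixture models (GMMs). We first show that the $\Lambda$-parameterization does not have the rate stated in \cite[Theorem~2.1]{EN}, and that no Lipschitz parameterization has a uniform linear rate. Our main result, Theorem~\ref{th:main}, shows that \eqref{eq:GD} does have one. It holds for every $K$ rather than $K=2$, from every initialization rather than locally, with unknown weights, and under gradient errors. Section~\ref{sec:NN} carries the result over to neural networks. Section~\ref{sec:FIM} shows that the Fisher Information Matrix (FIM) is uniformly well conditioned in moment coordinates.

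\section{Gaussian Mixture Models}\label{sec:GMM}

Let $q(\cdot,\theta)$ be the density of $\mathcal N(\theta,1)$ and let $I=[-R,R]$. For two components with fixed weights, \cite[Theorem~2.1]{EN} asserts that GD in the $\Lambda$-parameterization converges linearly even when $\Delta^\star=0$. The argument needs a positive definite Hessian at that point. However, $\vartheta\mapsto\Lambda$ is linear and invertible, so it preserves the rank of the Hessian, which is one.

\begin{theorem}[\textbf{Convergence rate for GD under Lipschitz parameterizations}]\label{th:lower}
\textbf{$\vartheta$- and $\Lambda$-parameterization:} let $K=2$, fix positive weights, and let $\mu_1^\star=\mu_2^\star=0$. Run GD in any linear coordinates $\xi$ for $(\mu_1,\mu_2)$, with $\eta\in(0,2/L)$, where $L$ is a Lipschitz constant of $\nabla_\xi\cL$ near $0$. There is an open set of initializations, with $0$ in its closure, for which $\liminf_t\sqrt t\,\|\xi^{(t)}\|>0$.

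\textbf{General parameterizations:} let $K\ge2$ and $\kappa>0$. Let $\xi\mapsto\nu_\xi$ map a subset of a Euclidean space onto $\cG$, with $\Was(\nu_\xi,\nu_{\xi'})\le L_0\|\xi-\xi'\|$. There is $c>0$ with the following property. For each $t\ge1$ there are $\nu^\star$ and $\xi^{(0)}$ such that every sequence with
\begin{equation}\label{eq:descent}
\cL(\xi^{(i+1)})\le\cL(\xi^{(i)})-\kappa\|\xi^{(i+1)}-\xi^{(i)}\|^2\qquad(i\ge0)
\end{equation}
satisfies $\Was(\nu_{\xi^{(t)}},\nu^\star)\ge c\,t^{-1/(4K-4)}$.
\end{theorem}

Projected GD on an $L$-smooth loss over a convex set satisfies \eqref{eq:descent} with $\kappa=1/\eta-L/2$. In the $\vartheta$- and $\Lambda$-parameterizations, ordered or not, accuracy $\eps$ therefore takes $\Omega(\eps^{-(4K-4)})$ steps in the worst case. In moment coordinates it takes $O(\log(1/\eps))$ steps.

\begin{theorem}[\textbf{Convergence rate for GD under moment reparameterization}]\label{th:main}
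There are $\eta_0,c,C>0$, depending only on $K$ and $R$, such that the following holds. For every true model $\nu^\star\in\cG$, every initialization $\nu^{(0)}\in\cG$, every $\eta\in(0,\eta_0]$ and every $t\ge0$, the iterates \eqref{eq:GD} satisfy
\begin{equation}\label{eq:main}
d(\nu^{(t)},\nu^\star)\le Ce^{-c\eta t}\,d(\nu^{(0)},\nu^\star),
\end{equation}
and
\[
\cL(\nu^{(t)})\le Ce^{-2c\eta t}\cL(\nu^{(0)}),\qquad
\Was(\nu^{(t)},\nu^\star)\le Ce^{-c\eta t/(2K-1)}.
\]
If each $[H^{(t)}]$ is perturbed by an arbitrary vector $e^{(t)}$ of norm at most $\zeta$, then \eqref{eq:main} holds with $C\zeta$ added to its right-hand side.
\end{theorem}

There is no condition on the separation or on the smallest weight. The true model may have fewer than $K$ components, and the initialization may be a saddle point of the $\vartheta$-parameterization. The last part of the theorem yields a guarantee for the empirical likelihood.

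\begin{theorem}[\textbf{Convergence rate for GD on a finite sample}]\label{th:sample}
Run \eqref{eq:GD} with $\eta\le\eta_0$, replacing the expectation in \eqref{eq:G} by the average over $n\ge2$ independent samples from $p_{\nu^\star}$. There is $C=C(K,R)$ such that for every $\nu^\star\in\cG$, every initialization and every $t\ge C\eta^{-1}\log n$,
\[
\E\,\cL(\nu^{(t)})\le C/n,\qquad \E\,\Was(\nu^{(t)},\nu^\star)\le Cn^{-1/(4K-2)}.
\]
\end{theorem}

The rate $n^{-1/(4K-2)}$ is minimax optimal \cite{HK,WY}. Neither result is specific to Gaussian components.

\begin{theorem}[\textbf{Convergence rate for GD on exponential families}]\label{th:exp}
Let $\lambda$ be a probability measure on $\R$ with at least $2K$ support points, such that $\psi(\theta)=\log\int e^{\theta x}d\lambda$ is finite for all $\theta\in\R$. Theorems~\ref{th:main} and~\ref{th:sample} hold for the $\lambda$-densities $q(x,\theta)=e^{\theta x-\psi(\theta)}$, with constants depending only on $K$, $I$ and $\lambda$. This includes Poisson mixtures, and binomial mixtures with at least $2K-1$ trials.
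\end{theorem}

\begin{remark}[Known weights]
Suppose that we know the positive weights $\pi_k^\star$ of the ordered means $\mu_1^\star\le\dots\le\mu_K^\star$. Cut $[0,1]$ into consecutive intervals of lengths $\pi^\star_k$, and let $\hat\mu_k^{(t)}$ be the average of the quantile function of $\nu^{(t)}$ over the $k$th interval. Then $\sum_k\pi_k^\star|\hat\mu_k^{(t)}-\mu_k^\star|\le\Was(\nu^{(t)},\nu^\star)$. So the means are recovered at a rate $O(\rho^t)$ with the same $\rho<1$ away from, near and at the singularity, which is the conclusion sought in \cite{EN}. In general the weights must still be free during the iteration. With frozen weights there are bad local minima already for $K=3$ \cite{Jin}, and no homeomorphism removes them.
\end{remark}

\begin{remark}[Behavior at the singularity]\label{rem:nonsmooth}
The loss is not $C^1$ on $M$. Take $K=2$, $\nu^\star=\frac12(\delta_{-s}+\delta_s)$ with $0<s\le R$, and $\nu=\delta_0$, so that $G_\nu(\theta)=\cosh(s\theta)-1$. As this is not a cubic, $[H]$ depends on the position of the unused node. Hence $\nabla_m\cL$ has no continuous extension to the boundary, and the usual descent lemma is unavailable. Our proof shows instead that the loss falls at least once in every window of a fixed number of steps.
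\end{remark}

\section{Neural Networks}\label{sec:NN}

Hidden units of a two-layer network merge in the same way as mixture components. Consider
\[
f_\nu(x)=\sum_{k=1}^K\pi_k\,\sigma(\mu_kx),\qquad \sigma(z)=\operatorname{erf}(z/\sqrt2),
\]
with inner weights in $I=[a,b]$, $a>0$, and nonnegative outer weights summing to one. For $X\sim\mathcal N(0,1)$ put
\[
\cL(\nu)=\tfrac12\E\big(f_\nu(X)-f_{\nu^\star}(X)\big)^2,\qquad
G_\nu(\theta)=\E\big[\sigma(\theta X)\big(f_{\nu^\star}(X)-f_\nu(X)\big)\big].
\]
The formula for $d\cL$ in \eqref{eq:G} still holds, so \eqref{eq:GD} is again projected GD in moment coordinates.

\begin{theorem}[\textbf{Convergence rate for GD on two-layer networks}]\label{th:NN}
Theorem~\ref{th:main} holds for this model, with constants depending only on $K$ and $I$. In particular, the rate is uniform over all targets $f_{\nu^\star}$ with $\nu^\star\in\cG$, including a single unit.
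\end{theorem}

\section{Properties of the Fisher Information Matrix}\label{sec:FIM}

We return to mixtures and compare the Euclidean geometry of $M$ with the geometry of the model.

\begin{theorem}[\textbf{Conditioning of the FIM under moment reparameterization}]\label{th:FIM}
For the mixtures of Theorem~\ref{th:exp}, which include GMMs, there are $c,C>0$ such that $c\,\mathrm{Id}\preceq\cI_m\preceq C\,\mathrm{Id}$ on the interior of $M$. Moreover, for all $\nu,\nu'\in\cG$,
\[
c\,d(\nu,\nu')^2\le\mathrm{KL}(p_{\nu'}\|p_\nu)\le C\,d(\nu,\nu')^2 .
\]
\end{theorem}

\textbf{Covariant Aspects.} The FIM in the coordinates $(\pi_1,\dots,\pi_{K-1},\mu_1,\dots,\mu_K)$ is $J^\top\cI_mJ$, where $J$ is the Jacobian of $m$. The confluent Vandermonde formula gives $|\det J|=\prod_k\pi_k\prod_{i<j}(\mu_i-\mu_j)^4$. By Theorem~\ref{th:FIM}, all degeneracy of the standard FIM comes from $J$. Relative coordinates multiply $J$ by a constant invertible matrix and so retain this degeneracy.

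\textbf{Invariant Aspects.} The divergence does not depend on coordinates. The second part of Theorem~\ref{th:FIM} says that squared Euclidean distance in $M$ agrees with it up to constants on the whole model, singular set included. This is the reason a single step size can serve for all true models.

\section{Discussion and Related Work}

Sublinear convergence at a singular true model was established for EM on symmetric two-component mixtures in \cite{Dwivedi}, and the first part of Theorem~\ref{th:lower} is the same phenomenon. For overparameterized gradient EM, global sublinear rates are known when the true model is a single Gaussian \cite{XFD} or well separated \cite{ZXFD}. Polyak step sizes accelerate the local phase \cite{Ren,DDJ}. The closest result of this kind is due to Wang, Charisopoulos and Fazel \cite{WCF}. It holds in any dimension, but it is local and assumes separated true components.

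The closest global result is due to Balanov and Bendory \cite{BB}. They prove, without a rate, that population EM with free weights converges for univariate Gaussian mixtures from every initialization with positive weights and distinct means. We use their idea of counting zeros of $G_\nu$ at a stationary point \cite[Proposition~3.1]{BB}; related sign-change arguments appear in \cite{LR}. We apply the count to normalized limits of gradient functions, and allow atoms at the endpoints. The main new step is Proposition~\ref{prop:window}, which turns this qualitative information into a uniform rate for a discrete iteration with a discontinuous gradient.

Projection onto $M$, recovery by Gauss quadrature and moment comparison by interpolation are the ingredients of the denoised method of moments of Wu and Yang \cite{WY}. That estimator already attains the minimax rate; the content of Theorem~\ref{th:sample} is that likelihood descent does so from every start in logarithmically many steps. The geometry of $M$ is classical \cite{KS}. Coordinates of orders $\Delta^2$ and $\Delta^3$ were used to describe the two-component singularity in \cite{APO}. Optimization over $\Delta^2$ is considered in \cite[Theorem~2.2]{EN}, with a sublinear bound.

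Our results are univariate and require a known variance and a bounded interval. The constants, including $\eta_0$, come from compactness and are not explicit. The exponentially slow escape of EM from saddles in \cite{BB} suggests that their dependence on $R$ is severe.

\emph{To summarize, the slowdown of GD at the singularities of a univariate mixture can be removed by one fixed change of coordinates. That change cannot be Lipschitz, and the moments of the mixing measure provide one that works globally.}

\begin{thebibliography}{99}
\small
\bibitem{APO} S.~Amari, H.~Park and T.~Ozeki. Singularities affect dynamics of learning in neuromanifolds. \emph{Neural Computation} 18, 2006.
\bibitem{BB} A.~Balanov and T.~Bendory. Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252, 2026.
\bibitem{DDJ} D.~Davis, D.~Drusvyatskiy and L.~Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. Preprint, 2024.
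\bibitem{Dwivedi} R.~Dwivedi, N.~Ho, K.~Khamaru, M.~J.~Wainwright, M.~I.~Jordan and B.~Yu. Singularity, misspecification and the convergence rate of EM. \emph{Ann. Statist.} 48, 2020.
\bibitem{EN} P.~M.~Esser and F.~Nielsen. Characterizing learning dynamics under relative reparameterization of singular models. arXiv:2206.08598.
\bibitem{HK} P.~Heinrich and J.~Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.} 46, 2018.
\bibitem{Jin} C.~Jin, Y.~Zhang, S.~Balakrishnan, M.~J.~Wainwright and M.~I.~Jordan. Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. \emph{NeurIPS}, 2016.
\bibitem{KS} S.~Karlin and W.~J.~Studden. \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, 1966.
\bibitem{Lindsay} B.~G.~Lindsay. The geometry of mixture likelihoods: a general theory. \emph{Ann. Statist.} 11, 1983.
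\bibitem{LR} B.~G.~Lindsay and K.~Roeder. Moment-based oscillation properties of mixture models. \emph{Ann. Statist.} 25, 1997.
\bibitem{Ren} T.~Ren, F.~Cui, A.~Atsidakou, S.~Sanghavi and N.~Ho. Towards statistical and computational complexities of Polyak step size gradient descent. arXiv:2110.07810, 2021.
\bibitem{SS} D.~Saad and S.~A.~Solla. On-line learning in soft committee machines. \emph{Phys. Rev. E} 52, 1995.
\bibitem{WCF} J.~Wang, V.~Charisopoulos and M.~Fazel. Local linear convergence of gradient methods for overparameterized Gaussian mixtures. arXiv:2605.30936, 2026.
\bibitem{WY} Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 2020. arXiv:1807.07237.
\bibitem{XFD} W.~Xu, M.~Fazel and S.~S.~Du. Toward global convergence of gradient EM for over-parameterized Gaussian mixture models. \emph{NeurIPS}, 2024.
\bibitem{ZXFD} M.~Zhou, W.~Xu, M.~Fazel and S.~S.~Du. Global convergence of gradient EM for over-parameterized Gaussian mixtures. arXiv:2506.06584, 2025.
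\end{thebibliography}

\appendix
\section{Proofs}

The upper bounds share one argument. If the loss failed to fall over longer and longer windows, we could rescale the iterates by the length of a step and pass to a limit. The limiting iteration gains only a bounded amount, and therefore travels a distance $O(\sqrt t)$ in $t$ steps. This forces the limiting gradient function to satisfy a stationarity condition. Counting its zeros then shows that the iteration is repelled and gains an unbounded amount, a contradiction. We prove the lower bounds first, then give this argument under two hypotheses, and finally verify the hypotheses for each model. The constants $c,C>0$ may change from line to line.

\emph{Proof Th.~\ref{th:lower}.} For the first part, let $X\sim\mathcal N(0,1)$ and $Z=\sum_k\pi_ke^{\mu_kX-\mu_k^2/2}-1$, so that $\cL=-\E\log(1+Z)$. For small $\xi$ we have $Z=m_1X+O(\|\xi\|^2e^{C|X|})$ and $1+Z\ge ce^{-C|X|}$. Also $\E Z=0$, $\E Z^2=\sum_{j\ge1}m_j^2/j!$ and $\E Z^3=O(\|\xi\|^4)$. Taylor's formula gives $\cL=m_1^2/2+O(\|\xi\|^4)$. Write $m_1=\langle v,\xi\rangle$ with $v\ne0$. Since $\cL$ is smooth,
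\[
\nabla\cL(\xi)=\langle v,\xi\rangle v+O(\|\xi\|^3),\qquad L\ge\|v\|^2 .
\]
The origin is a strict minimum, and near it GD decreases $\cL$ with steps of length $O(\|\xi\|)$. So trajectories that start close enough to $0$ stay in any prescribed neighborhood of $0$.

Let $\alpha_t,\beta_t$ be the coordinates of $\xi^{(t)}$ along $v$ and orthogonal to $v$, and put $\rho=|1-\eta\|v\|^2|<1$. If $|\alpha_t|<|\beta_t|$, then
\[
|\alpha_{t+1}|\le\rho|\beta_t|+C|\beta_t|^3,\qquad |\beta_{t+1}|\ge|\beta_t|-C|\beta_t|^3 .
\]
In a small neighborhood the open condition $|\alpha_t|<|\beta_t|$ therefore persists, and $\beta_{t+1}^{-2}\le\beta_t^{-2}+C$. The claim follows.

For the second part we use a pair with matching moments, as in minimax lower bounds \cite{HK,WY}. For $0<s\le R/N$, give the point $is$ the mass $2^{1-N}\binom Ni$, $0\le i\le N$. Let $\nu^\star$ consist of the even $i$ and $\nu_{\xi^{(0)}}$ of the odd $i$. Both measures lie in $\cG$, and their supports are at distance $s$. Their first $N-1$ moments agree, and their $N$th moments differ by $2^{1-N}N!\,s^N$. Theorem~\ref{th:FIM}, whose proof does not use the present result, gives $\cL(\xi^{(0)})\le Cs^{2N}$. By \eqref{eq:descent} and Cauchy--Schwarz, $\|\xi^{(t)}-\xi^{(0)}\|^2\le t\cL(\xi^{(0)})/\kappa$. Hence
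\[
\Was(\nu_{\xi^{(t)}},\nu^\star)\ge s-CL_0\sqrt{t/\kappa}\,s^N .
\]
This is at least $s/2$ when $s=c\,t^{-1/(2N-2)}$ with $c$ small. \qed

\subsection{Interpolation and the moment space}

A \emph{node polynomial} is $U=\pm\prod_{i=1}^j(\theta-z_i)$ with $z_i\in I$ and $1\le j\le2K$. For $g\in C^\infty(I)$ write
\[
g=g_U+U\,g^U,
\]
where $g_U$ is the Hermite interpolant of degree less than $j$ and $g^U\in C^\infty(I)$. Newton's formula and the Hermite--Genocchi formula for divided differences show that
\[
\|g_U\|_\infty+\|g^U\|_\infty\le C\|g\|_{C^{2K}},
\]
and that $g_U$ is continuous in $g\in C^{2K}(I)$ and in $U$, also when nodes merge. All sup norms are over $I$. We freely use equivalence of norms on polynomials of bounded degree.

For a finitely supported $\nu$, let $W_\nu$ be the product of $(\theta-z)^2$ over its atoms $z\in(a,b)$, times $\theta-a$ if $a$ is an atom, times $b-\theta$ if $b$ is an atom. Thus $W_\nu\ge0$ on $I$. The \emph{index} of $\nu$ is $\deg W_\nu$. Probability measures of index at most $N$ belong to $\cG$, and members of $\cG$ have index at most $2K$.

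Let $m_{\le j}=(m_1,\dots,m_j)$, and let $M_j\subset\R^j$ be the convex body of its values on probability measures on $I$. A supporting hyperplane at $m_{\le j}(\nu)$ corresponds to a nonzero polynomial of degree at most $j$ that is nonnegative on $I$ and vanishes on the support of $\nu$. Hence
\begin{equation}\label{eq:index}
m_{\le j}(\nu)\in\partial M_j\iff\nu\text{ is finitely supported with index at most }j .
\end{equation}
Put $h_j(\nu)=\operatorname{dist}(m_{\le j}(\nu),\partial M_j)$ for $1\le j\le2K$, and $h_0=1$.

\begin{lemma}\label{lem:basic}
Let $\nu,\nu'\in\cG$ and $g\in C^\infty(I)$.
\begin{enumerate}
\item[(a)] If a node polynomial $U$ of degree $2K$ vanishes on both supports, then $\int g\,d(\nu-\nu')=\langle[g_U],m(\nu)-m(\nu')\rangle$. In particular $|\int g\,d(\nu-\nu')|\le C\|g\|_{C^{2K}}d(\nu,\nu')$.
\item[(b)] If $\nu'$ has index at most $\ell\le N$, then $d(\nu,\nu')\le C\|m_{\le\ell}(\nu)-m_{\le\ell}(\nu')\|$.
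\item[(c)] If $P\ge0$ on $I$ and $\deg P\le j\le N$, then $\int P\,d\nu\ge c\,h_j(\nu)\|P\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The functions $g$ and $g_U$ agree on both supports, and such a $U$ always exists.

(b) Let $W=W_{\nu'}$. Since $W\ge0$ and $W$ vanishes on the support of $\nu'$,
\[
\Big|\int g\,d(\nu-\nu')\Big|\le\Big|\int g_W\,d(\nu-\nu')\Big|+\|g^W\|_\infty\int W\,d(\nu-\nu').
\]
Both $g_W$ and $W$ have degree at most $\ell$. Take $g=\theta^i$ for $i\le N$.

(c) The case $j=0$ is trivial. Otherwise $M_j$ contains the ball of radius $h_j(\nu)$ about $m_{\le j}(\nu)$, and the affine function defined by $P$ is nonnegative on that ball. So $\int P\,d\nu\ge h_j(\nu)\|[P]\|$. Combine this with $\|P\|_\infty\le\int P\,d\nu+C\|[P]\|$ and $h_j\le C$.
\end{proof}

The next lemma will control both the interpolation nodes and the projection in the limit.

\begin{lemma}\label{lem:div}
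Let $\nu_n,\bar\nu_n\in\cG$ and $\eps_n>0$ satisfy $d(\nu_n,\bar\nu_n)=O(\eps_n)$. Suppose that $\bar\nu_n$ has index $\ell$, that $W_n:=W_{\bar\nu_n}\to W$, and that $h_{\ell-1}(\bar\nu_n)/\eps_n\to\infty$. Let $P_n\to P$ be polynomials of degree at most $2K$, nonnegative on $I$, with $\int P_n\,d\nu_n=0$. Then $\int P_n\,d\bar\nu_n=o(\eps_n)$, and $W$ divides $P$.
\end{lemma}

\begin{proof}
By the Markov--Luk\'acs theorem \cite{KS}, a polynomial of degree at most $2K+1$ that is nonnegative on $I$ equals $(b-\theta)A^2+(\theta-a)\tilde A^2$ with $\deg A,\deg\tilde A\le K$. Apply this to $P_n$. Both summands are bounded in $n$ and vanish on the support of $\nu_n$. We treat $wA_n^2$ with $w=b-\theta$; the other summand is symmetric.

Let $V_n$ be monic with simple zeros at the atoms of $\bar\nu_n$ other than $b$, and let $k=\deg V_n$. Divide to get $A_n=V_nS_n+B_n$ with $\deg B_n<k$, where $B_n=0$ if $k=0$. The polynomial $wV_n$ vanishes on the support of $\bar\nu_n$, and $wA_n$ vanishes on that of $\nu_n$. So Lemma~\ref{lem:basic}(a) gives
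\begin{equation}\label{eq:B}
\int wA_n^2\,d\bar\nu_n=\int wB_n^2\,d\bar\nu_n=\int wA_nB_n\,d(\bar\nu_n-\nu_n)=O(\eps_n\|B_n\|_\infty).
\end{equation}
We claim that
\begin{equation}\label{eq:B2}
\int wB_n^2\,d\bar\nu_n\ge c\,h_{\ell-1}(\bar\nu_n)\|B_n\|_\infty^2 .
\end{equation}
Let $i_a,i_b\in\{0,1\}$ indicate whether $a,b$ are atoms of $\bar\nu_n$. Then $\ell=2k-i_a+i_b$, while $\deg(wB_n^2)\le2k-1$. Unless $(i_a,i_b)=(1,0)$, this degree is at most $\ell-1$ and Lemma~\ref{lem:basic}(c) gives \eqref{eq:B2}. In the remaining case $W_n$ is monic of degree $\ell=2k-1$, and the coefficient of $\theta^\ell$ in $wB_n^2$ is $-\beta^2$ for some real $\beta$. The polynomial $wB_n^2+\beta^2W_n$ has degree at most $\ell-1$, dominates $wB_n^2$ on $I$, and has the same integral. Applying Lemma~\ref{lem:basic}(c) to it proves \eqref{eq:B2}.

By \eqref{eq:B} and \eqref{eq:B2}, $B_n\to0$, and the integral in \eqref{eq:B} is $o(\eps_n)$. Moreover $wA_n^2-wV_n^2S_n^2\to0$, and $W_n$ divides $wV_n^2$. Adding the two summands, the remainder $(P_n)_{W_n}$ tends to zero. Hence $P_W=0$.
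\end{proof}

\subsection{The convergence argument}

Suppose that each $\nu^\star\in\cG$ comes with a loss $\cL$ on $\cG$ and functions $G_\nu\in C^\infty(I)$, with $\cL(\nu^\star)=0$ and $G_{\nu^\star}=0$. We make two hypotheses.

\textbf{(H1)} With constants independent of $\nu^\star,\nu,\nu'$, and for every $j$,
\begin{gather*}
\|G_\nu-G_{\nu'}\|_{C^j}\le C_j\,d(\nu,\nu'),\qquad
\cL(\nu')-\cL(\nu)\le-\int G_{\nu'}\,d(\nu'-\nu),\\
\cL(\nu)\ge c\,d(\nu,\nu^\star)^2 .
\end{gather*}

\textbf{(H2)} Let $\bar\nu_n\ne\nu_n^\star$ lie in $\cG$, where $\bar\nu_n$ has index $\ell$ and $W_{\bar\nu_n}\to W$. Suppose that $G_{\bar\nu_n}/d(\bar\nu_n,\nu_n^\star)\to g$ in $C^\infty(I)$, with $G_{\bar\nu_n}$ formed for the true model $\nu_n^\star$. If $g=\gamma+WE$ for a constant $\gamma$ and some $E\in C^\infty(I)$, then $\ell\le N$ and $E>0$ on $I$.

The second inequality of (H1) with $\nu=\nu^\star$, together with Lemma~\ref{lem:basic}(a), gives an upper bound on $\cL$. Thus
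\begin{equation}\label{eq:quad}
c\,d(\nu,\nu^\star)^2\le\cL(\nu)\le C\,d(\nu,\nu^\star)^2 .
\end{equation}
Also $\|[H^{(t)}]\|\le Cd(\nu^{(t)},\nu^\star)$. Since $\Pi_M$ is nonexpansive, a step with error at most $\zeta$ has length at most $\eta(Cd(\nu^{(t)},\nu^\star)+\zeta)$. Iterating this bound gives
\begin{equation}\label{eq:gron}
d(\nu^{(t)},\nu^\star)\le C\big(d(\nu^{(0)},\nu^\star)+\zeta\big)\qquad\text{for }t\le1/\eta .
\end{equation}

\begin{proposition}\label{prop:window}
Under (H1) and (H2) there is an integer $T\ge1$, independent of $\nu^\star$, with the following property. Consider any run of \eqref{eq:GD} with $0<\eta\le1/T$, with $r=d(\nu^{(0)},\nu^\star)>0$, and with errors $\|e^{(t)}\|\le r/T$. Then $\cL(\nu^{(t)})\le\cL(\nu^{(0)})-\eta r^2$ for some $1\le t\le T$.
\end{proposition}

\begin{proof}
Suppose not. Then for each $n$ there are a true model $\nu_n^\star$, a step size $\eta_n\le1/n$, and iterates $\nu_{n,t}$ with $r_n=d(\nu_{n,0},\nu_n^\star)>0$ and errors at most $r_n/n$, such that
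\begin{equation}\label{eq:fail}
\cL_n(\nu_{n,t})>\cL_n(\nu_{n,0})-\eta_nr_n^2\qquad(0\le t\le n).
\end{equation}
Put $\eps_n=\eta_nr_n$. By \eqref{eq:gron}, each of the first $n$ steps has length at most $C\eps_n$, both before and after projection. We pass to subsequences without relabeling. All limits in $n$ are taken with $t$ fixed.

\emph{Step 1: a base point.} We may assume that $h_j(\nu_{n,0})/\eps_n$ converges in $[0,\infty]$ for each $j$. The limit is infinite for $j=0$, and it is zero for $j=2K$ by \eqref{eq:index}. Let $\ell\ge1$ be the first $j$ with a finite limit. If $\ell=2K$, put $\bar\nu_n=\nu_{n,0}$. Otherwise let $\bar\nu_n$ represent a point of $\partial M_\ell$ nearest to $m_{\le\ell}(\nu_{n,0})$. In both cases $\bar\nu_n\in\cG$ has index at most $\ell$, and by Lemma~\ref{lem:basic}(b),
\[
d(\nu_{n,t},\bar\nu_n)=O(\eps_n)\quad\text{for each }t .
\]
The minimality of $\ell$ now gives $h_{\ell-1}(\bar\nu_n)/\eps_n\to\infty$. By \eqref{eq:index}, the index of $\bar\nu_n$ is exactly $\ell$ for large $n$. We may assume that $W_n:=W_{\bar\nu_n}$ converges to a node polynomial $W\ge0$ of degree $\ell$. Lemma~\ref{lem:div} then applies to $(\nu_{n,t},\bar\nu_n)$ for every $t$.

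\emph{Step 2: the limiting iteration.} Put
\[
g_{n,t}=\frac{G_{\nu_{n,t}}}{r_n},\qquad H_{n,t}=(g_{n,t})_{\omega_{n,t}^2},\qquad y_{n,t}=\frac{m(\nu_{n,t})-m(\bar\nu_n)}{\eps_n},
\]
where $\omega_{n,t}$ is the polynomial $\omega$ used in step $t$. If $z$ is the point projected in that step, define
\[
Q_{n,t}(\theta)=\eps_n^{-1}\big\langle\Pi_M(z)-z,\ (\theta,\dots,\theta^N)-\Pi_M(z)\big\rangle .
\]
These polynomials are bounded in $n$, and the optimality condition for the projection makes them nonnegative on $I$. They satisfy $\int Q_{n,t}\,d\nu_{n,t+1}=0$ and
\[
y_{n,t+1}=y_{n,t}+[H_{n,t}]+[Q_{n,t}]+O(1/n).
\]
Since $\eps_n=o(r_n)$, we have $d(\bar\nu_n,\nu_n^\star)/r_n\to1$. By (H1) and Arzel\`a--Ascoli, we may assume that $G_{\bar\nu_n}/r_n\to g$ in $C^\infty(I)$. By (H1) again, $g_{n,t}\to g$ for every $t$. A diagonal argument gives limits $\omega_t$, $Q_t$, $y_t$ and $H_t=g_{\omega_t^2}$ for all $t\ge0$, with
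\begin{equation}\label{eq:limit}
y_{t+1}=y_t+[H_t]+[Q_t],\qquad \sup_t\|[H_t]\|<\infty .
\end{equation}
Apply Lemma~\ref{lem:div} to $\omega_{n,t}^2$ and to $Q_{n,t}$. It shows that $W$ divides $\omega_t^2$ and $Q_t$, and that
\begin{equation}\label{eq:small}
\int\omega_{n,t}^2\,d\bar\nu_n=o(\eps_n),\qquad\int Q_{n,t}\,d\bar\nu_n=o(\eps_n).
\end{equation}
Hence $\langle[Q_t],y_i\rangle=\lim_n\eps_n^{-1}\int Q_{n,t}\,d\nu_{n,i}$ for every $i$. In particular,
\begin{equation}\label{eq:compl}
\langle[Q_t],y_t\rangle\ge0,\qquad\langle[Q_t],y_{t+1}\rangle=0 .
\end{equation}

\emph{Step 3: the gain is bounded.} Let $Y_{n,t}(f)=\eps_n^{-1}\int f\,d(\nu_{n,t}-\bar\nu_n)$. By Lemma~\ref{lem:basic}(a), these functionals are bounded in the $C^{2K}$ norm uniformly in $n$. When taking limits we may therefore replace a convergent sequence of arguments by its limit. We have $|g_{n,t}-H_{n,t}|\le C\omega_{n,t}^2$, and $\omega_{n,t}$ vanishes on the support of $\nu_{n,t}$. So \eqref{eq:small} gives $Y_{n,t}(g_{n,t}-H_{n,t})\to0$, that is,
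\begin{equation}\label{eq:euler}
F_t:=\langle[H_t],y_t\rangle=\lim_nY_{n,t}(g).
\end{equation}
Divide \eqref{eq:fail} by $\eta_nr_n^2=\eps_nr_n$ and use the second inequality of (H1). This gives $Y_{n,t}(g_{n,t})-Y_{n,0}(g_{n,t})<1$. Therefore
\begin{equation}\label{eq:gain}
F_t\le F_0+1\qquad\text{for all }t .
\end{equation}

\emph{Step 4: stationarity.} By \eqref{eq:limit} and \eqref{eq:compl},
\[
\|y_{t+1}\|^2+\|[Q_t]\|^2=\|y_t+[H_t]\|^2=\|y_t\|^2+2F_t+\|[H_t]\|^2 .
\]
With \eqref{eq:gain} this yields $\|y_t\|=O(\sqrt t)$. Consider the subspace
\[
\cV=\{[P]:\deg P\le N,\ W\text{ divides }P\}\subset\R^N .
\]
We have $[Q_t]\in\cV$. Since $W$ divides $\omega_t^2$, it also divides $H_t-g_W$. Hence $y_t-y_0\in t[g_W]+\cV$. As $\|y_t\|=o(t)$, this forces $[g_W]\in\cV$. So $g_W-\gamma$ is a multiple of $W$ for some constant $\gamma$. Its degree is less than $\ell$, so it is zero. Thus $g=\gamma+WE$ with $E=g^W$. By (H2), $\ell\le N$ and $E_{\min}:=\min_IE>0$.

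\emph{Step 5: repulsion.} Write $H_t=\gamma+WE_t$ with a polynomial $E_t$. Then $E-E_t=(\omega_t^2/W)\,g^{\omega_t^2}$. The polynomial $\omega_t^2/W$ has degree $2K-\ell\ge1$, so it has a zero in $I$, and there $E_t=E\ge E_{\min}$. Also $Q_t/W\ge0$ on $I$. Hence
\[
y_{t+1}-y_t=[W(E_t+Q_t/W)]\in\cV,\qquad\|E_t+Q_t/W\|_\infty\ge E_{\min}.
\]
Because $\ell\ge1$, the map $P\mapsto[WP]$ is an isomorphism from the polynomials of degree at most $N-\ell$ onto $\cV$. So there is $c_1>0$ with $\|y_{t+1}-y_t\|\ge c_1$ for all $t$.

Let $\tilde y_t$ be the orthogonal projection of $y_t$ onto $\cV$, and put $s_t=\langle[W],y_t\rangle$. For smooth $f$,
\[
Y_{n,t}(Wf)=Y_{n,t}(W_nf)+o(1)=\eps_n^{-1}\int fW_n\,d\nu_{n,t}+o(1),
\]
and $W_n\,d\nu_{n,t}$ is a nonnegative measure. Taking $f=1$ gives $s_t\ge0$. Taking $f=E$ and using \eqref{eq:euler} gives $F_t\ge E_{\min}s_t$. Taking $f=P$ of degree at most $N-\ell$ gives $|\langle[WP],y_t\rangle|\le\|P\|_\infty s_t$. Consequently $F_t\ge0$ and
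\[
\|\tilde y_t\|\le Cs_t\le C(F_0+1)/E_{\min}\qquad\text{for all }t .
\]
On the other hand, the increments of $y_t$ lie in $\cV$, so \eqref{eq:compl} gives
\[
\|\tilde y_{t+1}\|^2=\|\tilde y_t\|^2+2F_t+2\langle[Q_t],y_t\rangle+\|y_{t+1}-y_t\|^2\ge\|\tilde y_t\|^2+c_1^2 .
\]
Thus $\|\tilde y_t\|\to\infty$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:rate}
Hypotheses (H1) and (H2) imply all conclusions of Theorem~\ref{th:main}.
\end{proposition}

\begin{proof}
Take $\eta_0=1/T$, and write $r_t=d(\nu^{(t)},\nu^\star)$ and $\cL_t=\cL(\nu^{(t)})$. Define times $0=t_0<t_1<\cdots$ as follows. If $r_{t_i}>T\zeta$, then Proposition~\ref{prop:window} and \eqref{eq:quad} give $t_{i+1}\le t_i+T$ with $\cL_{t_{i+1}}\le e^{-c\eta}\cL_{t_i}$. Otherwise put $t_{i+1}=t_i+1$; then \eqref{eq:quad} and \eqref{eq:gron} give $\cL_{t_{i+1}}\le C\zeta^2$. By induction,
\[
\cL_{t_i}\le\max\{e^{-c\eta i}\cL_0,\ C\zeta^2\}.
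\]
If $t_i\le t<t_{i+1}$, then $i\ge t/T-1$, and \eqref{eq:gron} gives $r_t\le C(r_{t_i}+\zeta)$. With \eqref{eq:quad} and a smaller $c$ we obtain $r_t\le Ce^{-c\eta t}r_0+C\zeta$. The bound on $\cL$ follows from \eqref{eq:quad}. The bound on $\Was$ follows from the moment comparison theorem \cite[Proposition~1]{WY}, which after rescaling the interval states that
\begin{equation}\label{eq:WY}
\Was(\nu,\nu')\le C(K,I)\,d(\nu,\nu')^{1/(2K-1)}\qquad\text{for all }\nu,\nu'\in\cG .
\end{equation}
This proves all the claims.
\end{proof}

\subsection{Counting zeros}

To verify (H2) we use Laguerre's classical form of Descartes' rule. Zeros are counted with multiplicity.

\begin{lemma}\label{lem:desc}
Let $\lambda$ be a measure on $\R$, and let $\hat v(s)=\int e^{sx}v(x)\,d\lambda(x)$ converge absolutely on an open interval $J$. Suppose that, for some $\varsigma=\pm1$, the function $\varsigma v(x)\prod_{i=1}^S(x-x_i)$ is $\lambda$-a.e.\ nonnegative and not $\lambda$-a.e.\ zero. Then $\hat v$ has at most $S$ zeros in $J$. If it has exactly $S$, then $\varsigma\hat v>0$ to the right of all of them.
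\end{lemma}

\begin{proof}
The case $S=0$ is clear. For $S\ge1$, apply the induction hypothesis to $(x-x_S)v(x)$, whose transform is $e^{x_Ss}(e^{-x_Ss}\hat v)'$. Rolle's theorem gives the bound. If $\hat v$ has $S$ zeros, the largest being $s_0$, then this transform has all of its $S-1$ zeros in $(-\infty,s_0]$. So $\varsigma e^{-x_Ss}\hat v$ increases strictly to the right of $s_0$.
\end{proof}

Say that a function $u$ on a subset of $\R$ has \emph{type} $(\ell,\varsigma)$ if there are no points $x_0<\dots<x_\ell$ with $\varsigma(-1)^{\ell-i}u(x_i)<0$ for all $i$. For $u\ne0$, this means that $u$ has at most $\ell$ sign changes, and that its last sign is $\varsigma$ if it has exactly $\ell$. Type is preserved by restrictions and by pointwise limits.

\begin{lemma}\label{lem:tangent}
Let $q(x,\theta)=e^{x\tau(\theta)-\psi(\theta)}$ with $\tau,\psi\in C^\infty(I)$ and $\tau'>0$.
\begin{enumerate}
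\item[(a)] For a node polynomial $U$ of degree $2K$ and a unit vector $v\in\R^N$, the function $u(x)=\langle[q(x,\cdot)_U],v\rangle$ is analytic and has at most $N$ real zeros.
\item[(b)] Let $\bar\nu_n\ne\nu_n^\star$ lie in $\cG$, and put $u_n(x)=\int q(x,\theta)\,d(\nu_n^\star-\bar\nu_n)(\theta)/d(\bar\nu_n,\nu_n^\star)$. A subsequence of $u_n$ converges pointwise to a function as in (a).
\item[(c)] Suppose that $\bar\nu_n$ has index $\ell$ and that $W_{\bar\nu_n}$ has leading coefficient $\varsigma$. Then $u_n$ has at most $\ell$ real zeros, and if it has exactly $\ell$, its last sign is $\varsigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The functional $f\mapsto\langle[f_U],v\rangle$ is nonzero on polynomials. It is therefore a nontrivial combination of the $2K$ evaluations $f^{(j)}(z)$, where $z$ is a zero of $U$ of multiplicity greater than $j$. Now $\partial_\theta^jq(x,z)$ is $e^{x\tau(z)}$ times a polynomial in $x$ of exact degree $j$. So $u=\sum_zP_z(x)e^{x\tau(z)}$ is a nonzero exponential polynomial with $\sum_z(1+\deg P_z)\le2K$, the sum being over nonzero $P_z$. By the usual induction with Rolle's theorem, it has at most $2K-1$ real zeros.

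(b) By Lemma~\ref{lem:basic}(a), $u_n$ has the form in (a) for some $(U_n,v_n)$. These pairs range over a compact set.

(c) List the nonzero masses of $\nu_n^\star-\bar\nu_n$ from left to right. Each sign change involves a negative mass, and negative masses sit at atoms of $\bar\nu_n$. An interior atom accounts for at most two changes, and an endpoint for at most one. So there are at most $\ell$ changes. If there are exactly $\ell$, then every atom of $\bar\nu_n$ carries a negative mass, and each one other than $b$ has a positive right neighbor. The last mass is then negative exactly when $b$ is an atom of $\bar\nu_n$, that is, when $\varsigma=-1$. Apply Lemma~\ref{lem:desc} to counting measure on the images under $\tau$ of the listed points.
\end{proof}

\emph{Proof Th.~\ref{th:main}.} We work with the families of Theorem~\ref{th:exp}; the Gaussian case is $\lambda=\mathcal N(0,1)$. By Proposition~\ref{prop:rate} it suffices to verify (H1) and (H2).

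For $\theta\in I$ we have $|\partial_\theta^jq(x,\theta)|\le C_je^{C|x|}$, and $ce^{-C|x|}\le p_\nu(x)\le Ce^{C|x|}$. Lemma~\ref{lem:basic}(a) gives $|p_\nu-p_{\nu'}|\le Ce^{C|x|}d(\nu,\nu')$. The first inequality of (H1) follows by differentiating
\[
G_\nu(\theta)-G_{\nu'}(\theta)=\int q(x,\theta)\,\frac{p_{\nu^\star}(p_{\nu'}-p_\nu)}{p_\nu p_{\nu'}}\,d\lambda .
\]
The second follows from $\log z\le z-1$:
\[
\cL(\nu')-\cL(\nu)\le\int p_{\nu^\star}\frac{p_\nu-p_{\nu'}}{p_{\nu'}}\,d\lambda=-\int G_{\nu'}\,d(\nu'-\nu).
\]
For the third, take any sequence of pairs $\bar\nu_n\ne\nu_n^\star$, and let $u_n\to u$ be as in Lemma~\ref{lem:tangent}(b), with $\tau(\theta)=\theta$. The divergence dominates $\int(\sqrt{p_{\nu_n^\star}}-\sqrt{p_{\bar\nu_n}})^2d\lambda$, so Fatou's lemma gives, along this subsequence,
\[
\liminf_n\frac{\cL_n(\bar\nu_n)}{d(\bar\nu_n,\nu_n^\star)^2}\ge c\int u^2e^{-C|x|}\,d\lambda>0 .
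\]
The integral is positive because $u$ has at most $N$ zeros and $\lambda$ has more than $N$ support points. So the ratio cannot tend to zero along any sequence, which proves (H1).

Now take a sequence as in (H2). Pass to a subsequence with $u_n\to u$ and $\bar\nu_n\to\bar\nu$ weakly. By dominated convergence,
\[
g(\theta)=e^{-\psi(\theta)}\int e^{\theta x}\,\frac{u(x)}{p_{\bar\nu}(x)}\,d\lambda(x),
\]
and this formula extends $g$ analytically to $\R$. From $\int G_{\bar\nu_n}d\bar\nu_n=\int W_{\bar\nu_n}d\bar\nu_n=0$ we get $\int g\,d\bar\nu=\int W\,d\bar\nu=0$. As $W\ge0$, it follows that $\gamma=0$. Thus $g=WE$ vanishes at the $\ell$ zeros of $W$.

Let $\varsigma$ be the leading coefficient of $W$. By Lemma~\ref{lem:tangent}, $u$ has type $(\ell,\varsigma)$ and has $S\le\min\{\ell,N\}$ sign changes, at points $x_1,\dots,x_S$. The function $u(x)\prod_i(x-x_i)$ has constant sign and vanishes only at the zeros of $u$, so it is not $\lambda$-a.e.\ zero. By Lemma~\ref{lem:desc}, $g$ has at most $S$ zeros. Hence $S=\ell\le N$, the zeros of $g$ are exactly those of $W$, and $\varsigma g>0$ for large $\theta$. So $g/W$ has no real zero and is positive for large $\theta$. Therefore $E>0$ on $I$. \qed

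\emph{Proof Th.~\ref{th:sample}.} We again work with the families of Theorem~\ref{th:exp}. Let $\hat G_\nu$ be the empirical gradient function. By linearity of interpolation, all gradient errors are bounded by
\[
\zeta=C\sup_{\nu\in\cG}\|\hat G_\nu-G_\nu\|_{C^{2K}} .
\]
Regard $\hat G_\nu(\theta)-G_\nu(\theta)$ as a function of $(\pi_1,\dots,\pi_{K-1},\mu_1,\dots,\mu_K,\theta)$ on a convex body in $\R^{2K}$. Every partial derivative of $q(x,\theta)/p_\nu(x)$ of order at most $3K+1$ is bounded there by $Ce^{C|x|}$. The corresponding derivative of $\hat G-G$ is thus a centered average with variance at most $C/n$, uniformly in $\nu^\star$. Integrating over the body and using the Sobolev embedding $H^{3K+1}\subset C^{2K}$ gives $\E\zeta^2\le C/n$.

Theorem~\ref{th:main} applies to each realization of the sample. For $t\ge C\eta^{-1}\log n$ it gives $\E\,d(\nu^{(t)},\nu^\star)^2\le C/n$. Conclude by \eqref{eq:quad}, \eqref{eq:WY} and Jensen's inequality. \qed

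\emph{Proof Th.~\ref{th:exp}.} The two preceding proofs were given in this generality. \qed

\emph{Proof Th.~\ref{th:NN}.} Put $\tau(\theta)=\log(\theta/\sqrt{1+\theta^2})$, an increasing diffeomorphism from $(0,\infty)$ onto $(-\infty,0)$. By the arcsine formula \cite{SS},
\[
\Gamma(\theta,\theta'):=\E[\sigma(\theta X)\sigma(\theta'X)]=\frac2\pi\arcsin e^{\tau(\theta)+\tau(\theta')}=\sum_{j\text{ odd}}c_je^{j\tau(\theta)}e^{j\tau(\theta')},
\]
with $0<c_j\le1$. We have $G_\nu(\theta)=\int\Gamma(\theta,\cdot)\,d(\nu^\star-\nu)$, and $\Gamma$ is smooth on $I^2$. So Lemma~\ref{lem:basic}(a) gives the first inequality of (H1). The second is convexity of the squared loss. Let $u_n\to u$ be as in Lemma~\ref{lem:tangent}(b), with this $\tau$ and $\psi=0$. Then
\[
\frac{\cL_n(\bar\nu_n)}{d(\bar\nu_n,\nu_n^\star)^2}=\frac12\sum_{j\text{ odd}}c_ju_n(j)^2 .
\]
Since $u$ has finitely many zeros, this cannot tend to zero, and (H1) follows.

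For (H2), Lemma~\ref{lem:basic}(a) gives $|u_n(j)|\le Cj^{2K}$ for $j\ge1$. By dominated convergence,
\[
g(\theta)-\gamma=-\gamma+\sum_{j\text{ odd}}c_ju(j)e^{j\tau(\theta)},
\]
and the series converges absolutely for all $\theta>0$. Let $\varsigma$ be the leading coefficient of $W$. Since $u_n(0)=0$, Lemma~\ref{lem:tangent}(c) shows that $u_n$ has type $(\ell-1,\varsigma)$ on $(0,\infty)$ for large $n$. The same holds for $u$, which has at most $N-1$ positive zeros because $u(0)=0$. So the nonzero sequence $(-\gamma,c_1u(1),c_3u(3),\dots)$ has type $(\ell,\varsigma)$ and at most $N$ sign changes.

Apply Lemma~\ref{lem:desc} with counting measure on $\{0,1,3,5,\dots\}$ and $J=(-\infty,0)$. As $g-\gamma=WE$ has at least $\ell$ zeros, we obtain $\ell\le N$. Moreover $(g-\gamma)/W$ has no zero on $(0,\infty)$ and is positive for $\theta>b$. Hence $E>0$ on $I$, and Proposition~\ref{prop:rate} applies. \qed

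\emph{Proof Th.~\ref{th:FIM}.} The bounds on the divergence are \eqref{eq:quad}. For the FIM, the computation that gave $\nabla_m\cL=-[H]$ also shows that the derivative of $p_\nu(x)$ in a unit direction $v$ is $u(x)=\langle[q(x,\cdot)_{\omega^2}],v\rangle$. Thus $v^\top\cI_mv=\int u^2/p_\nu\,d\lambda$. By dominated convergence, the right-hand side is continuous in $(\pi,\mu,v)$ on the product of the closed simplex, $I^K$ and the unit sphere. By Lemma~\ref{lem:tangent}(a), it is positive everywhere on this compact set. \qed

\end{document}
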